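# Sharp Balance Thresholds for Reweighted Tensor Schatten-$p$ Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract—** Reweighted factorization methods for low-rank tensor completion penalize two small factors with shared weights, computed from products of the factor singular values. At balanced factors these products are the singular values of the reconstruction. However, existing analysis shows only that the limit is a Karush–Kuhn–Tucker (KKT) point of the problem frozen at its own weights. This paper determines when such a point must be balanced. For weight exponent $q-1$, factor width $r$, and factor exponents satisfying $1/p=1/p_1+1/p_2$, balance holds for all instances if and only if

$$(1-q)\Big(1+\sqrt{1-4\theta(1-\theta)\sin^2(\pi/r)}\Big)\le p,\qquad \theta=p/p_1 .$$

The sharp condition for all widths is therefore $q\ge 1-p/2$. Beyond the threshold, the iteration has fixed points whose reconstruction is not stationary for the spectral model, even at parameters where the factorization identity is exact. A second sharp threshold governs local minimality: every unbalanced KKT point is a strict saddle of its frozen problem if and only if $p+q\ge1$. We also identify the spectral problem solved by the balanced KKT points, and give a factor-wise weight rule that removes all unbalanced ones.

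## I. Introduction

Low-rank completion estimates multidimensional data from a corrupted subset of its entries. In the t-product framework, a typical model applies a scalar penalty $f$ to the singular values of the transform-domain slices $\bar{\mathcal X}^{(i)}$:

$$\min_{\mathcal X}\ \frac{\lambda_1}{\ell}\sum_{i,j}f\big(\sigma_j(\bar{\mathcal X}^{(i)})\big)+L(\mathcal X),\qquad L(\mathcal X)=\lambda_2\|\mathcal M\odot(\mathcal X-\mathcal Y)\|_1 .\tag{1}$$

Here $\mathcal Y$ is the observation, $\mathcal M$ is a binary mask, and $\ell$ normalizes the transform. Wang *et al.* [1] take $f=h/p$, where

$$h(t)=t^pw(t),\qquad w(t)=c(t+\varepsilon)^{q-1},\qquad 0<p,q\le1 .$$

Factorization avoids singular value decompositions (SVDs) of the full slices. For a slice $\mathbf X=\mathbf U\mathbf V$, write $u_j=\sigma_j(\mathbf U)$ and $v_j=\sigma_j(\mathbf V)$. The WS$_p$TF-I model of [1] rests on the identity

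$$\frac1p\sum_j h(\sigma_j(\mathbf X))=\min_{\mathbf X=\mathbf U\mathbf V}\sum_j w(u_jv_j)\Big(\frac{u_j^{p_1}}{p_1}+\frac{v_j^{p_2}}{p_2}\Big),\tag{2}$$

which is proved there for $1/p=1/p_1+1/p_2$ and

$$q\ge 1-\frac{4p^2}{1+4p}.\tag{3}$$

The minimum is attained at *balanced* factors, which split an SVD of $\mathbf X$ according to the two exponents.

The algorithm of [1] is an alternating direction method of multipliers (ADMM) that repeatedly evaluates the weights $w(u_jv_j)$ and freezes them. Under the assumptions of [1, Theorem 2], its limit is a KKT point of the problem frozen at the weights of that limit. We call such a point *self-consistent*. Identity (2) says nothing about these points, because freezing discards the dependence of the weights on the factors.

This raises the question: **must a self-consistent KKT point be balanced?** If it is not, the numbers $u_jv_j$ need not be the singular values of the reconstruction, and the weights may adapt to the wrong spectrum. Without weights, balance follows directly from the first-order equations. With shared weights, the answer depends on the factor width through

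$$\kappa_r=\big|\theta+(1-\theta)e^{2\pi \mathrm i/r}\big|=\sqrt{1-4\theta(1-\theta)\sin^2(\pi/r)},\qquad \theta=\frac p{p_1}.\tag{4}$$

For equal factor exponents, $\kappa_r=\cos(\pi/r)$. Table I displays the three resulting regimes.

**Table I. Self-consistent KKT points of width $r$.**

| Parameter range | Unbalanced KKT points | Unbalanced local minimizers of their own frozen problem |
|---|---|---|
| $1-q\le p/(1+\kappa_r)$ | never | never |
| $p/(1+\kappa_r)<1-q\le p$ | occur | never |
| $p<1-q$ | occur | occur |

This paper makes the following contributions.

- We prove that the first boundary in Table I is exact for every width and every pair of factor exponents. Throughout the middle regime, we construct completion problems with one missing entry on which the ADMM has a spurious fixed point.
- We prove that the second boundary is exact. For $p+q\ge1$, every unbalanced KKT point has a descent curve that leaves the reconstruction unchanged. Repeated and zero singular values are allowed.
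- We show that the balanced KKT points correspond exactly to the stationary points of (1) for an explicit penalty, which differs from $h/p$ when $q<1$. A modified weight rule gives the same correspondence for $h/p$ on the whole region (3), with no unbalanced points.

Section II discusses earlier work, and Section III fixes the notation. Sections IV and V present the first-order and second-order results. Section VI gives examples, and Section VII concludes. The proofs are in the appendices.

## II. Related Work

### A. Weighted and Reweighted Factorization

The unweighted form of (2) appears in Xu *et al.* [2]. Chen *et al.* [3] introduced weights built from products of factor singular values in the Frobenius case $p_1=p_2=2$. Wang *et al.* [1] allow general exponents and list a stationarity theory for the reweighted objective as future work. Their frozen-weight KKT theorem is the closest earlier result to ours.

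Iglesias *et al.* [4] and Qin and Zhang [5] factorize weighted norms by attaching prescribed weights to factor columns, so no self-consistency condition arises. For unfactorized reweighting, it is well known that the weights act as derivatives of an underlying penalty [6], [7]. Theorem 2 applies this principle once balance is available.

### B. Balance of Critical Points

Every critical point of Frobenius-regularized factorization is balanced [8], [9]. This fact underlies landscape analyses of deep factorization [10] and recent recovery guarantees [11]. Chen, Sun, and Zhang [12] prove balance for column-wise Schatten regularizers with equal exponents. These results concern a fixed regularizer that is a sum of one term per factor. Shared weights couple the factors, and to our knowledge neither threshold in Table I has been identified before.

The proof of the first threshold uses the Fourier argument behind the discrete Wirtinger inequality [13]. The proof of the second uses the tangent-space test for Schubert intersections, as in Belkale [14], and an exchange lemma of Dobrovolska and Pylyavskyy [15].

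## III. Notations and Preliminaries

### A. Basic Notation

Tensors are real and of size $n_1\times n_2\times n_3$. A bar denotes the transform along the third mode by a real matrix $\mathbf L$ with $\mathbf L^\top\mathbf L=\ell\mathbf I$. The t-product $\mathcal U*\mathcal V$ multiplies corresponding transform-domain slices. A *slice* of $(\mathcal U,\mathcal V)$ is a pair

$$(\mathbf U,\mathbf V)=(\bar{\mathcal U}^{(i)},\bar{\mathcal V}^{(i)})\in\mathbb R^{n_1\times r}\times\mathbb R^{r\times n_2},\qquad 2\le r\le\min\{n_1,n_2\}.$$

Singular values are listed in nonincreasing order, and $\partial$ is the limiting subdifferential.

Throughout, $c,\varepsilon,\lambda_1,\lambda_2,p_1,p_2>0$, $0<p,q\le1$, and $1/p=1/p_1+1/p_2$. Thus $0<\theta<1$. Condition (3) is assumed only where stated. Put

$$\eta(t)=\frac{(1-q)t}{t+\varepsilon},\qquad g(t)=\int_0^t s^{p-1}w(s)\,ds .$$

Then

$$-\frac{d\log w}{d\log t}=\eta,\qquad \frac{d\log h}{d\log t}=p-\eta,\qquad tg'(t)=h(t).\tag{5}$$

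In particular, $h$ is strictly increasing when $p+q\ge1$.

### B. Frozen Problems and Balanced Factors

For weights $0<w_1\le\dots\le w_r$, let $\Phi(\mathbf U,\mathbf V)=\Phi_1(\mathbf U)+\Phi_2(\mathbf V)$, where

$$\Phi_1(\mathbf U)=\frac1{p_1}\sum_j w_j\sigma_j(\mathbf U)^{p_1},\qquad \Phi_2(\mathbf V)=\frac1{p_2}\sum_j w_j\sigma_j(\mathbf V)^{p_2}.$$

With one weight vector for each slice, the *frozen problem* is

$$\min_{\mathcal U,\mathcal V}\ \frac{\lambda_1}\ell\sum_i\Phi^{(i)}(\bar{\mathcal U}^{(i)},\bar{\mathcal V}^{(i)})+L(\mathcal U*\mathcal V).\tag{6}$$

A pair's *own* weights are $w_j=w(t_j)$, where $t_j=u_jv_j$, in each slice. They are nondecreasing in $j$.

**Definition 1 (Self-consistent KKT point).** A pair $(\mathcal U,\mathcal V)$ is a self-consistent KKT point if there is $\mathcal Z\in\partial L(\mathcal U*\mathcal V)$ such that, in each slice and with the pair's own weights held fixed,

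$$-\mathbf Z\mathbf V^\top\in\lambda_1\partial\Phi_1(\mathbf U),\qquad -\mathbf U^\top\mathbf Z\in\lambda_1\partial\Phi_2(\mathbf V),\qquad \mathbf Z=\bar{\mathcal Z}^{(i)}.\tag{7}$$

This is the KKT system of [1, Theorem 2] with the auxiliary copies of the factors eliminated. Since $L$ is Lipschitz, any pair that locally minimizes its own frozen problem satisfies (7), by the sum and chain rules [16, Ch. 10].

**Definition 2 (Balanced pair).** A slice is balanced if $(\mathbf U^\top\mathbf U)^{p_1}=(\mathbf V\mathbf V^\top)^{p_2}$. Equivalently,

$$\mathbf U=\mathbf P\boldsymbol\Sigma^{\theta}\mathbf R^\top,\qquad \mathbf V=\mathbf R\boldsymbol\Sigma^{1-\theta}\mathbf Q^\top,\tag{8}$$

where $\mathbf P\boldsymbol\Sigma\mathbf Q^\top$ is a compact SVD of $\mathbf U\mathbf V$ and $\mathbf R^\top\mathbf R=\mathbf I$. A pair is balanced if all its slices are.

**Definition 3 (Spectral stationarity).** A tensor $\mathcal X$ is $f$-stationary if there is $\mathcal Z\in\partial L(\mathcal X)$ such that, in each slice with compact SVD $\mathbf P\boldsymbol\Sigma\mathbf Q^\top$,

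$$\mathbf Z\mathbf Q=-\lambda_1\mathbf Pf'(\boldsymbol\Sigma),\qquad \mathbf Z^\top\mathbf P=-\lambda_1\mathbf Qf'(\boldsymbol\Sigma).\tag{9}$$

This is the first-order condition for (1) among tensors with the same slice ranks. For $p<1$ and $f\in\{g,h/p\}$, we have $f'(0+)=\infty$, and it is also the unrestricted first-order condition [17].

The next lemma isolates the part of (7) that does not depend on the data.

**Lemma 1 (Equality up to permutation).** *Let $(\mathbf U,\mathbf V)$ be a slice of a self-consistent KKT point. There are orthonormal bases $(\boldsymbol\xi_j)$ and $(\boldsymbol\zeta_j)$ of $\mathbb R^r$ with $\mathbf U^\top\mathbf U\boldsymbol\xi_j=u_j^2\boldsymbol\xi_j$ and $\mathbf V\mathbf V^\top\boldsymbol\zeta_j=v_j^2\boldsymbol\zeta_j$ such that*

$$\boldsymbol\Gamma:=\sum_j w_ju_j^{p_1}\boldsymbol\xi_j\boldsymbol\xi_j^\top=\sum_j w_jv_j^{p_2}\boldsymbol\zeta_j\boldsymbol\zeta_j^\top .\tag{10}$$

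*Hence the factors have the same rank $k$, and the vectors $\mathbf a,\mathbf b\in\mathbb R^k$ given by*

$$a_j=\log(w_ju_j^{p_1}),\qquad b_j=\log(w_jv_j^{p_2})$$

*are permutations of each other. If $p+q\ge1$ and $\mathbf a=\mathbf b$, the slice is balanced.*

With constant weights, both vectors are sorted and must coincide. Increasing weights can destroy this order, so a nontrivial permutation becomes possible.

## IV. Balance of Self-Consistent KKT Points

### A. The Sharp Threshold

**Theorem 1 (Balance threshold).**

*(i) If*

$$(1-q)(1+\kappa_r)\le p,\tag{11}$$

*then every self-consistent KKT point of width $r$ is balanced.*

*(ii) Suppose that (11) fails and $p+q\ge1$. For any $c,\varepsilon,\lambda_1,\lambda_2>0$, there is an $r\times r\times1$ instance with one missing entry that has an unbalanced self-consistent KKT point. Its product is neither $g$-stationary nor $(h/p)$-stationary, and this remains so if $\lambda_1$ in (9) is replaced by any positive number. Together with its multipliers, this point is fixed by the ADMM of [1] for all sufficiently large penalty parameters.*

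Appendix A contains the proof. The remaining case $p+q<1$ is covered by Theorem 3(ii).

**Remark 1 (Comparison with the factorization condition).** Since $\kappa_r\uparrow1$, condition (11) holds for all widths exactly when $q\ge1-p/2$, whatever the factor exponents. For $p>1/4$, this is strictly stronger than (3). Exactness of (2) therefore does not exclude spurious fixed points.

**Remark 2 (Frobenius case).** For the matrix regularizer of [3], we have $p=1$ and $\theta=1/2$. Condition (11) becomes

$$q\ge\frac{\cos(\pi/r)}{1+\cos(\pi/r)}.$$

The bound is $0$ at width two, $1/3$ at width three, and tends to $1/2$. Condition (3) requires only $q\ge1/5$.

### B. The Spectral Problem Solved by Balanced Points

**Theorem 2 (Products of balanced KKT points).** *A balanced pair is a self-consistent KKT point if and only if its product is $g$-stationary. Consequently, under (11), the products of self-consistent KKT points are exactly the $g$-stationary tensors whose slices have rank at most $r$.*

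**Remark 3 (The two penalties).** By (5), $h'/p=(1-\eta/p)g'$. For $q<1$, the penalties $g$ and $h/p$ are therefore not proportional. If $p+q>1$ and all nonzero singular values are much larger than $\varepsilon$, the discrepancy is close to a rescaling of $\lambda_1$ by $p/(p+q-1)$.

### C. A Factor-Wise Weight Rule

Both the unbalanced points and the change of penalty can be removed by weighting each factor from its own spectrum. Separate spectral penalties on the factors were used for the logarithmic norm in [18]. Define

$$\widetilde w(t)=w(t)\Big(1-\frac{\eta(t)}p\Big).$$

**Proposition 1 (Factor-wise reweighting).** *Assume (3). In Definition 1, use the weights $\widetilde w(u_j^{1/\theta})$ in $\Phi_1$ and $\widetilde w(v_j^{1/(1-\theta)})$ in $\Phi_2$. Then, at every width, the self-consistent KKT points are exactly the balanced factorizations of $(h/p)$-stationary tensors.*

This rule uses the same singular values as the shared rule and leaves the form of every ADMM subproblem unchanged. Theorem 2 and Proposition 1 are also proved in Appendix A.

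## V. Local Minimality of Unbalanced Points

The second threshold depends on finer information about singular values of products. For $I=\{i_1<\dots<i_n\}\subset\{1,\dots,k\}$, let $\lambda(I)=(i_n-n,\dots,i_1-1)$. Three $n$-element subsets, with $0<n<k$, form a *Horn triple* $(I,J,K)$ if the Littlewood–Richardson coefficient $c_{\lambda(I)\lambda(J)}^{\lambda(K)}$ is positive.

**Lemma 2 (Horn triples, [19, Sec. 5] and [15, Lemma 11]).** *Let $(I,J,K)$ be a Horn triple.*

*(a) All invertible $k\times k$ matrices $\mathbf A,\mathbf B$ satisfy*

$$\prod_{l\in K}\sigma_l(\mathbf A\mathbf B)\le\prod_{i\in I}\sigma_i(\mathbf A)\prod_{j\in J}\sigma_j(\mathbf B).$$

*(b) The elements of $I$ can be paired with those of $J$ so that exchanging the members of any collection of pairs gives a Horn triple $(I',J',K)$.*

In (b), common elements of $I$ and $J$ are paired with themselves, since otherwise one exchange would repeat an index. The pairing thus matches $I\setminus J$ with $J\setminus I$.

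**Theorem 3 (Strict-saddle threshold).**

*(i) Let $p+q\ge1$, and let $(\mathbf U,\mathbf V)$ be an unbalanced slice of a self-consistent KKT point. With its own weights frozen, there are a symmetric matrix $\mathbf S$ and a constant $\rho>0$ such that*

$$\Phi(\mathbf Ue^{\tau\mathbf S},e^{-\tau\mathbf S}\mathbf V)\le\Phi(\mathbf U,\mathbf V)-\rho\tau^2\tag{12}$$

*for all small $\tau>0$. In particular, every pair that locally minimizes its own frozen problem is balanced, and its product is $g$-stationary.*

*(ii) Let $p+q<1$ and $r\ge2$. There are a fully observed instance and an unbalanced pair that globally minimizes its own frozen problem whenever $\lambda_2/\lambda_1$ is sufficiently large.*

The proof appears in Appendix B. We use the term *strict saddle* for a KKT point satisfying (12) in some slice. The product, and hence the loss, is constant along the curve in (12).

**Remark 4 (Other losses and weights).** The proofs of Theorems 1(i) and 3(i) apply to every locally Lipschitz loss and every positive, nonincreasing, continuously differentiable $w$, with $\eta$ defined by (5). The first needs only $(1+\kappa_r)\eta(t)<p$ for all $t>0$. The second needs only that $t^pw(t)$ be strictly increasing.

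## VI. Examples

### A. An Unbalanced Point of Width Three

The mechanism can be checked by hand in the limiting case $\varepsilon=0$. Take $c=1$, $p_1=p_2=2$, and $q=1/4$, which satisfies (3). Let

$$\mathbf U=\operatorname{diag}(8,\,4,\,1/32),\qquad \mathbf V=\operatorname{diag}(1/8,\,32,\,1/4).$$

The products of the sorted singular values are $(256,1,1/256)$, so the weights are $(1/64,1,64)$. Then

$$(w_ju_j^2)_j=(1,16,1/16),\qquad (w_jv_j^2)_j=(16,1/16,1).$$

Both sides of (10) equal $\operatorname{diag}(1,16,1/16)$, and (7) holds with $\mathbf Z=-\lambda_1\operatorname{diag}(1,1/8,8)$. This multiplier is admissible when $\mathbf Y=\mathbf U\mathbf V$ is fully observed and $\lambda_2\ge8\lambda_1$. The singular values of $\mathbf U\mathbf V$ are $(128,1,1/128)$, which differ from those used in the weights.

### B. Published Parameter Settings

Table II evaluates (11) at the WS$_p$TF-I settings of [1], all of which have $\theta=1/2$.

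**Table II. The balance condition at the settings of [1].**

| Task | $p$ | $q$ | $r$ | $(1-q)(1+\kappa_r)$ | Balance guaranteed |
|---|---|---|---|---|---|
| Synthetic data | 0.5 | 0.95 | any | $<0.1$ | yes |
| Color images | 0.35 | 0.8 | 75 | $\approx0.3998$ | no |
| Hyperspectral images | 0.25 | 0.9 | 120 | $<0.2$ | yes |
| Defect detection | 0.4 | 0.95 | 220 | $<0.1$ | yes |

For the color-image exponents, spurious fixed points exist at every width $r\ge5$, and all unbalanced KKT points are strict saddles. This is a worst-case statement. It does not show that the reported runs reached such points.

## VII. Conclusion

This paper determined when shared reweighting forces factors to be balanced. For KKT points, the exact condition is $(1-q)(1+\kappa_r)\le p$. For pairs that locally minimize their own frozen problem, it is $p+q\ge1$. Balanced KKT points are stationary for the penalty $g$, and factor-wise weights recover the intended penalty $h/p$.

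The results classify the limits allowed by the convergence theorem of [1], but they do not remove its assumptions. It remains open whether the reweighted ADMM avoids the unbalanced saddles from generic initial points.

## Appendix A. Proofs of the First-Order Results

### A. Proof of Lemma 1

Since the weights are nondecreasing, $\Phi_1=F\circ\sigma$, where

$$F=\min_\pi F_\pi,\qquad F_\pi(\mathbf x)=\frac1{p_1}\sum_jw_j|x_{\pi(j)}|^{p_1}.$$

The minimum is attained by any permutation that sorts $|\mathbf x|$ in nonincreasing order. A regular subgradient of $F$ at $\mathbf x$ is therefore a regular subgradient of such an $F_\pi$. Take limits along a subsequence on which $\pi$ is constant. It follows that each $\mathbf z\in\partial F(\mathbf u)$ satisfies $u_jz_{\pi(j)}=w_ju_j^{p_1}$ for some $\pi$ with $u_{\pi(j)}=u_j$ for all $j$.

By the Lewis–Sendov formula [17], each $\mathbf G\in\partial\Phi_1(\mathbf U)$ is obtained from some SVD of $\mathbf U$ by replacing $\mathbf u$ with an element of $\partial F(\mathbf u)$. After relabeling singular vectors by $\pi$, the right singular vectors $\boldsymbol\xi_j$ satisfy

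$$\mathbf U^\top\mathbf G=\sum_jw_ju_j^{p_1}\boldsymbol\xi_j\boldsymbol\xi_j^\top,\qquad \mathbf G\boldsymbol\xi_j=w_ju_j^{p_1-2}\mathbf U\boldsymbol\xi_j\quad(u_j>0).\tag{13}$$

The transposed statement holds for $\Phi_2$. By (7), both sums in (10) equal $-\mathbf U^\top\mathbf Z\mathbf V^\top/\lambda_1$. Comparing their eigenvalues shows that the ranks agree and that $\mathbf b$ is a permutation of $\mathbf a$.

For use in both appendices, set

$$\mathbf d=\mathbf a-\mathbf b,\qquad \mathbf m=\theta\mathbf a+(1-\theta)\mathbf b,\qquad y_j=-\log w_j .$$

For $j\le k$, these quantities satisfy

$$m_j=\log h(t_j),\qquad a_j+y_j=p_1\log u_j,\qquad b_j+y_j=p_2\log v_j .\tag{14}$$

If $\mathbf a=\mathbf b$, then $u_j^{p_1}=v_j^{p_2}=t_j^p$, and (10) reads

$$h\big((\mathbf U^\top\mathbf U)^{p_1/(2p)}\big)=h\big((\mathbf V\mathbf V^\top)^{p_2/(2p)}\big).$$

For $p+q\ge1$, the function $h$ is injective, so the slice is balanced. ∎

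### B. Proof of Theorem 1(i)

Condition (11) implies $p+q\ge1$ and $\kappa_r\eta(t)<p-\eta(t)$ for every $t>0$. Integrating (5) gives

$$\kappa_r|y_i-y_j|\le|m_i-m_j|,\quad\text{with strict inequality if }t_i\ne t_j.\tag{15}$$

Write $\mathbf b=\boldsymbol\Pi\mathbf a$ for a permutation matrix $\boldsymbol\Pi$, and suppose that $\mathbf d=(\mathbf I-\boldsymbol\Pi)\mathbf a\ne0$. By (14), both $\mathbf a+\mathbf y$ and $\mathbf b+\mathbf y$ are nonincreasing. The rearrangement inequality gives, in the Euclidean norm,

$$\|\mathbf d\|=\|(\mathbf a+\mathbf y)-(\mathbf b+\mathbf y)\|\le\|\boldsymbol\Pi(\mathbf a+\mathbf y)-(\mathbf b+\mathbf y)\|=\|(\mathbf I-\boldsymbol\Pi)\mathbf y\|.$$

In particular, $(\mathbf I-\boldsymbol\Pi)\mathbf y\ne0$. Applying (15) to each coordinate yields

$$\kappa_r\|\mathbf d\|<\|(\mathbf I-\boldsymbol\Pi)\mathbf m\|=\|(\theta\mathbf I+(1-\theta)\boldsymbol\Pi)\mathbf d\|.\tag{16}$$

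The matrix $\boldsymbol\Pi$ is orthogonal, and $\mathbf d$ is perpendicular to its fixed space. Every other eigenvalue $e^{\mathrm i\phi}$ is a root of unity of order between $2$ and $r$. Hence

$$|\theta+(1-\theta)e^{\mathrm i\phi}|^2=1-4\theta(1-\theta)\sin^2(\phi/2)\le\kappa_r^2 .$$

The right side of (16) is thus at most $\kappa_r\|\mathbf d\|$, a contradiction. Therefore $\mathbf a=\mathbf b$, and Lemma 1 applies. ∎

### C. Proof of Theorem 1(ii)

The hypotheses give $q<1$ and $0<\kappa_r<1$. As $t\to\infty$, we have $\eta(t)\uparrow1-q$ and $h(t)/t\to0$. Choose $t_*$ so large that

$$\gamma:=\frac{\eta(t_*)}{p-\eta(t_*)}>\frac1{\kappa_r},\qquad \lambda_1\frac{h(t_*)}{t_*}<\lambda_2 .$$

Let $\omega=e^{2\pi\mathrm i/r}$ and $z=\theta+(1-\theta)\omega$. Indices in this proof are taken modulo $r$.

*Step 1: two equally ordered sequences.* The point $-\gamma z$ lies outside the unit circle. For $r\ge3$, it lies on the same side of the line through $1$ and $\omega$ as the origin. By the inscribed angle theorem, the chord $[1,\omega]$ subtends an angle less than $\pi/r$ at this point. For $r=2$, the angle is zero. We can therefore choose $|\chi|=1$ so that both

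$$\chi(1+\gamma z)\quad\text{and}\quad\chi(\omega+\gamma z)$$

lie in the sector $0<\arg<\pi/r$.

For $\chi'\ne0$, two of the numbers $\operatorname{Re}(\chi'\omega^j)$ can coincide only if $\arg\chi'\in(\pi/r)\mathbb Z$. Thus they are distinct, and in the same order, for all $\chi'$ in the sector.

*Step 2: the factors.* For small $\delta>0$, define

$$x_j=\log h(t_*)+\delta\operatorname{Re}(\chi\omega^j),\qquad \hat t_j=h^{-1}\big(e^{\theta x_j+(1-\theta)x_{j+1}}\big),\qquad \hat y_j=-\log w(\hat t_j),$$

$$\hat u_j=e^{(x_j+\hat y_j)/p_1},\qquad \hat v_j=e^{(x_{j+1}+\hat y_j)/p_2}.$$

Then $\hat u_j\hat v_j=\hat t_j$ exactly. Write $\simeq$ for equality up to a term independent of $j$ and an error $O(\delta^2)$. By (5), $\hat y_j\simeq\delta\gamma\operatorname{Re}(\chi z\omega^j)$, so

$$p_1\log\hat u_j\simeq\delta\operatorname{Re}\big(\chi(1+\gamma z)\omega^j\big),\qquad p_2\log\hat v_j\simeq\delta\operatorname{Re}\big(\chi(\omega+\gamma z)\omega^j\big).$$

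By Step 1, for small $\delta$ the sequences $(\hat u_j)$ and $(\hat v_j)$ have distinct entries and the same order. Sorting therefore pairs $\hat u_j$ with $\hat v_j$ and gives both the weight $w(\hat t_j)$.

For orthogonal $r\times r$ matrices $\mathbf P,\mathbf Q$ to be chosen, put $s_j=\hat u_j\hat v_{j-1}$ and

$$\mathbf U=\mathbf P\operatorname{diag}(\hat u_j),\qquad \mathbf V=\operatorname{diag}(\hat v_{j-1})\mathbf Q^\top,\qquad \mathbf Z=-\lambda_1\mathbf P\operatorname{diag}(e^{x_j}/s_j)\mathbf Q^\top .$$

The frozen penalties are smooth at these factors, and

$$w(\hat t_j)\hat u_j^{p_1}=e^{x_j}=w(\hat t_{j-1})\hat v_{j-1}^{p_2}.$$

Consequently,

$$\nabla\Phi_1(\mathbf U)=\mathbf P\operatorname{diag}(e^{x_j}/\hat u_j),\qquad \nabla\Phi_2(\mathbf V)=\operatorname{diag}(e^{x_j}/\hat v_{j-1})\mathbf Q^\top,$$

which gives both inclusions in (7). For small $\delta$, every entry of $\mathbf Z$ has magnitude less than $\lambda_2$.

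*Step 3: the missing entry.* Since $\theta+(1-\theta)\omega^{-1}$ is the complex conjugate of $z$,

$$p\log s_j=x_j+\theta\hat y_j+(1-\theta)\hat y_{j-1}\simeq\delta(1+\gamma\kappa_r^2)\operatorname{Re}(\chi\omega^j).$$

For $f\in\{g,h/p\}$, let $\beta_f$ be the derivative of $\log(tf'(t))$ with respect to $p\log t$ at $t_*$. The function $tf'(t)$ equals $h(t)$ or $h(t)(1-\eta(t)/p)$, and $\eta$ is increasing. Hence $\beta_f\le1-\eta(t_*)/p=1/(1+\gamma)$. We obtain

$$x_j-\log\big(s_jf'(s_j)\big)\simeq\delta\big[1-\beta_f(1+\gamma\kappa_r^2)\big]\operatorname{Re}(\chi\omega^j),$$

and the bracket is positive because $\kappa_r<1$. The sequence $\operatorname{Re}(\chi\omega^j)$ is nonconstant. This is automatic for $r\ge3$, and for $r=2$ the choice of sector gives $\operatorname{Re}\chi\ne0$.

For small $\delta$, the vector $(e^{x_j}/s_j)_j$ is therefore proportional to neither $(g'(s_j))_j$ nor $(h'(s_j))_j$. Choose $\boldsymbol\nu$ with $\|\boldsymbol\nu\|_1=1$ that is orthogonal to the first vector and to neither of the other two. Choose the first rows of $\mathbf P$ and $\mathbf Q$ to be the unit vectors $(\sqrt{|\nu_j|})_j$ and $(\operatorname{sign}(\nu_j)\sqrt{|\nu_j|})_j$. Then $Z_{11}=0$.

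Let $\mathbf Y=\mathbf U\mathbf V$, and observe every entry except $(1,1)$. Then $\mathbf Z\in\partial L(\mathbf U\mathbf V)$, so the pair is a self-consistent KKT point. Condition (9) would force the multiplier to be $-\lambda_1\mathbf P\operatorname{diag}(f'(s_j))\mathbf Q^\top$. Its $(1,1)$ entry is nonzero for every $\lambda_1>0$, whereas all subgradients of $L$ vanish there. The product is thus not $f$-stationary for either penalty. By Theorem 2, proved independently below, the pair is unbalanced.

*Step 4: the ADMM.* The algorithm of [1] imposes $\widehat{\mathbf U}=\mathbf U$, $\widehat{\mathbf V}=\mathbf V$, and $\mathbf U\mathbf V=\mathbf X$. It cyclically minimizes the augmented Lagrangian with penalty parameter $\mu$. Start it at the feasible point above, with respective multipliers $\mathbf Z\mathbf V^\top$, $\mathbf U^\top\mathbf Z$, and $\mathbf Z$.

The subproblems in $\mathbf U$, $\mathbf V$, and $\mathbf X$ are strongly convex, and the current point satisfies their optimality conditions. Up to a constant, the $\widehat{\mathbf U}$ subproblem minimizes

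$$\lambda_1\big[\Phi_1(\widehat{\mathbf U})-\Phi_1(\mathbf U)-\langle\nabla\Phi_1(\mathbf U),\widehat{\mathbf U}-\mathbf U\rangle\big]+\frac\mu2\|\widehat{\mathbf U}-\mathbf U\|_F^2 .$$

Since $\Phi_1$ is nonnegative and smooth near $\mathbf U$, the bracket is at least $-C\|\widehat{\mathbf U}-\mathbf U\|_F^2$ everywhere, for some $C$. Hence $\mathbf U$ is the unique minimizer for large $\mu$. For large $\mu$, the singular values of $\mathbf U-\mathbf Z\mathbf V^\top/\mu$ also retain their order, so the same argument applies to the scalar subproblems used in [1]. The $\widehat{\mathbf V}$ update is analogous. All residuals vanish, and the weights and multipliers are unchanged. ∎

### D. Proof of Theorem 2

Write a balanced slice of rank $k$ as in (8). Its own weights satisfy $w_j=w(\Sigma_{jj})$ for $j\le k$, so equal singular values have equal weights.

By (13), every $\mathbf G\in\partial\Phi_1(\mathbf U)$ satisfies $\mathbf G\mathbf R=\mathbf Pw(\boldsymbol\Sigma)\boldsymbol\Sigma^{p-\theta}$. The first inclusion in (7) therefore gives

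$$-\mathbf Z\mathbf Q\boldsymbol\Sigma^{1-\theta}=\lambda_1\mathbf Pw(\boldsymbol\Sigma)\boldsymbol\Sigma^{p-\theta}.$$

This is the first equation in (9) for $f=g$.

Conversely, that equation gives $-\mathbf Z\mathbf V^\top/\lambda_1=\mathbf Pw(\boldsymbol\Sigma)\boldsymbol\Sigma^{p-\theta}\mathbf R^\top$. This matrix is the gradient at $\mathbf U$ of the sum of the first $k$ terms of $\Phi_1$. The sum is smooth near $\mathbf U$, lies below $\Phi_1$, and agrees with it at $\mathbf U$. Its gradient thus belongs to $\partial\Phi_1(\mathbf U)$.

The second conditions in (7) and (9) are equivalent by transposition. The final assertion follows from Theorem 1(i), since every tensor with slice ranks at most $r$ has a balanced factorization of width $r$. ∎

### E. Proof of Proposition 1

Condition (3) gives $p+q>1$, so $\widetilde w$ is positive and nonincreasing. It also makes $x\mapsto h(e^x)$ convex [1, Appendix A]. This function is analytic and not affine, so its derivative is strictly increasing. Hence

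$$\widetilde h(t):=t^p\widetilde w(t)=th'(t)/p$$

is strictly increasing.

The derivation of (10) does not require the two factors to have the same weights. For the new rule, it gives

$$\widetilde h\big((\mathbf U^\top\mathbf U)^{p_1/(2p)}\big)=\widetilde h\big((\mathbf V\mathbf V^\top)^{p_2/(2p)}\big).$$

Every self-consistent KKT point is therefore balanced. At a balanced pair, both weight vectors equal $\widetilde w(\sigma_j(\mathbf U\mathbf V))$. The proof of Theorem 2 applies with $\widetilde w$ in place of $w$, and $\int_0^ts^{p-1}\widetilde w(s)\,ds=h(t)/p$. ∎

## Appendix B. Proofs of the Second-Order Results

### A. Proof of Theorem 3(i)

Suppose that (12) holds for no $\mathbf S$ and $\rho$. We prove that $\mathbf a=\mathbf b$. Steps 1 and 2 derive a second-order condition, Step 3 converts it into Horn triples, and Step 4 applies the exchange lemma.

The matrices $\mathbf C_1=\mathbf U^\top\mathbf U$, $\mathbf C_2=\mathbf V\mathbf V^\top$, and $\boldsymbol\Gamma$ have the same range. We restrict them and $\mathbf S$ to this range, identified with $\mathbb R^k$. They are then positive definite, and $\boldsymbol\Gamma$ commutes with $\mathbf C_1$ and $\mathbf C_2$. The nonzero singular values $\sigma_1,\dots,\sigma_k$ of $\mathbf U\mathbf V$ are those of $\mathbf C_1^{1/2}\mathbf C_2^{1/2}$.

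*Step 1: equal singular values have equal weights.* Consider an eigenspace of $\mathbf C_1$ with eigenvalue $u^2$. For $\tau\downarrow0$, the corresponding eigenvalues of $e^{\tau\mathbf S}\mathbf C_1e^{\tau\mathbf S}$ are $u^2(1+2\tau z_j)+o(\tau)$. Here the $z_j$ are the eigenvalues of the compression of $\mathbf S$ to that eigenspace, in nonincreasing order. Their contribution to the right derivative of $\Phi_1(\mathbf Ue^{\tau\mathbf S})$ is $u^{p_1}\sum_j w_jz_j$.

The weights are nondecreasing, and the eigenvalues of a symmetric matrix majorize its diagonal. For any ordered orthonormal eigenbasis $(\boldsymbol\xi_j')$ of $\mathbf C_1$, the right derivative is therefore at most $\langle\boldsymbol\Gamma',\mathbf S\rangle$, where

$$\boldsymbol\Gamma'=\sum_jw_ju_j^{p_1}\boldsymbol\xi_j'\boldsymbol\xi_j'^\top .$$

Likewise, the right derivative of $\Phi_2(e^{-\tau\mathbf S}\mathbf V)$ is at most $-\langle\boldsymbol\Gamma,\mathbf S\rangle$.

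If $u_i=u_j$ and $w_i\ne w_j$, exchanging $\boldsymbol\xi_i$ and $\boldsymbol\xi_j$ gives $\boldsymbol\Gamma'\ne\boldsymbol\Gamma$. The choice $\mathbf S=\boldsymbol\Gamma-\boldsymbol\Gamma'$ makes the total right derivative negative, which implies (12). The same argument applies to $\mathbf V$. Hence

$$u_i=u_j\ \text{ or }\ v_i=v_j\quad\Longrightarrow\quad w_i=w_j.\tag{17}$$

In particular, $\mathbf C_1$ has disjoint spectra on distinct eigenspaces of $\boldsymbol\Gamma$, and so does $\mathbf C_2$.

*Step 2: the second-order condition.* By (17), $\Phi_1$ is locally the trace of a function $\varphi$ of the Gram matrix, where $\varphi(x)=w_jx^{p_1/2}/p_1$ near $x=u_j^2$. In the basis $(\boldsymbol\xi_j)$, the standard expansion of a trace function [20, Ch. V] is

$$\operatorname{tr}\varphi(\mathbf C_1+\boldsymbol\Delta)=\operatorname{tr}\varphi(\mathbf C_1)+\sum_i\varphi'(u_i^2)\Delta_{ii}+\frac12\sum_{i,j}\frac{\varphi'(u_i^2)-\varphi'(u_j^2)}{u_i^2-u_j^2}\Delta_{ij}^2+O(\|\boldsymbol\Delta\|^3),$$

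with the quotient read as a derivative at ties. Since $e^{\tau\mathbf S}\mathbf C_1e^{\tau\mathbf S}$ and $\mathbf C_1^{1/2}e^{2\tau\mathbf S}\mathbf C_1^{1/2}$ have the same eigenvalues, we may take

$$\boldsymbol\Delta=\mathbf C_1^{1/2}(2\tau\mathbf S+2\tau^2\mathbf S^2)\mathbf C_1^{1/2}+O(\tau^3).$$

Let $E_\alpha,E_\beta$ be eigenspaces of $\boldsymbol\Gamma$ with eigenvalues $\alpha>\beta$. Take $\mathbf S=\mathbf N+\mathbf N^\top$, where $\mathbf N:E_\alpha\to E_\beta$ is extended by zero. The first-order term vanishes. Using $u_j^2\varphi'(u_j^2)=e^{a_j}/2$, each pair $\boldsymbol\xi_i\in E_\alpha$, $\boldsymbol\xi_j\in E_\beta$ contributes $\tau^2(\boldsymbol\xi_j^\top\mathbf N\boldsymbol\xi_i)^2$ times

$$\alpha+\beta+2\,\frac{\alpha u_j^2-\beta u_i^2}{u_i^2-u_j^2}=(\alpha-\beta)\,\frac{1+u_j^2/u_i^2}{1-u_j^2/u_i^2}.$$

The same formula holds for $\Phi_2$, with $v_j$ and $\boldsymbol\zeta_j$.

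On $\operatorname{Hom}(E_\alpha,E_\beta)$, define the operators

$$\mathsf C_1\mathbf N=\mathbf C_1\mathbf N\mathbf C_1^{-1},\qquad \mathsf C_2\mathbf N=\mathbf C_2\mathbf N\mathbf C_2^{-1},\qquad \mathsf A=\mathsf C_1^{-1}-\mathsf I,\qquad \mathsf B=\mathsf I-\mathsf C_2 .$$

The first two are self-adjoint and positive definite, with eigenvalues $u_j^2/u_i^2$ and $v_j^2/v_i^2$. By Step 1, $\mathsf A$ and $\mathsf B$ are invertible. The identity

$$\frac{1+x}{1-x}+\frac{1+y}{1-y}=\frac2{x^{-1}-1}+\frac2{1-y}$$

shows that the change in $\Phi$ is

$$2\tau^2(\alpha-\beta)\big\langle\mathbf N,(\mathsf A^{-1}+\mathsf B^{-1})\mathbf N\big\rangle+O(\tau^3).$$

Since (12) never holds,

$$\mathsf A^{-1}+\mathsf B^{-1}\succeq0.\tag{18}$$

*Step 3: every level gives a Horn triple.* Fix $s\in\mathbb R$, and put

$$I=\{j:a_j>s\},\qquad J=\{j:b_j>s\}.$$

These sets have the same size $n$. Assume $0<n<k$. Let $E$ be the sum of the eigenspaces of $\boldsymbol\Gamma$ with eigenvalues greater than $e^s$. It is spanned both by $(\boldsymbol\xi_i)_{i\in I}$ and by $(\boldsymbol\zeta_j)_{j\in J}$.

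Let $T=\operatorname{Hom}(E,E^\perp)$ and $D=\dim T$. This space is an orthogonal sum of spaces $\operatorname{Hom}(E_\alpha,E_\beta)$ with $\alpha>\beta$, each invariant under the four operators. Thus (18) holds on $T$.

The matrix $\mathbf C_1\mathbf C_2$ preserves $E$ and $E^\perp$ and is diagonalizable on each. Choose an eigenbasis $\mathbf f_1,\dots,\mathbf f_k$ with eigenvalues $\sigma_1^2\ge\dots\ge\sigma_k^2$, each vector lying in $E$ or $E^\perp$. At ties, list the vectors in $E^\perp$ first. Put $K=\{l:\mathbf f_l\in E\}$. Taking determinants on $E$ gives

$$\prod_{l\in K}\sigma_l=\prod_{i\in I}u_i\prod_{j\in J}v_j .\tag{19}$$

Define three subspaces of $T$, each spanned by elementary maps in the indicated basis:

$$\begin{aligned}
T_1&=\operatorname{span}\{\boldsymbol\xi_i\mapsto\boldsymbol\xi_j:\ i\in I,\ j\notin I,\ j>i\},\\
T_2&=\operatorname{span}\{\boldsymbol\zeta_i\mapsto\boldsymbol\zeta_j:\ i\in J,\ j\notin J,\ j>i\},\\
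T_3&=\operatorname{span}\{\mathbf f_i\mapsto\mathbf f_j:\ i\in K,\ j\notin K,\ j<i\}.
\end{aligned}$$

The spaces $T_1$ and $T_2$ are the positive spectral subspaces of $\mathsf A$ and $\mathsf B$. The space $T_3$ is the sum of the eigenspaces of $\mathsf C_1\mathsf C_2$ with eigenvalues at least one. Let $T_3'$ be the sum of its other eigenspaces.

The operator $\mathsf C_1\mathsf C_2$ is self-adjoint for the inner product $\langle\cdot,\mathsf C_1^{-1}\cdot\rangle$, and $\mathsf A+\mathsf B=\mathsf C_1^{-1}(\mathsf I-\mathsf C_1\mathsf C_2)$. The quadratic form of $\mathsf A+\mathsf B$ is therefore nonpositive on $T_3$ and positive definite on $T_3'$. It is also positive definite on $T_1\cap T_2$, so

$$T_1\cap T_2\cap T_3=\{0\}.\tag{20}$$

Next consider the form $\langle\mathbf N_1,\mathsf A\mathbf N_1\rangle+\langle\mathbf N_2,\mathsf B\mathbf N_2\rangle$ on $T\oplus T$. It is nondegenerate, with positive index $\dim T_1+\dim T_2$. The subspaces

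$$\{(\mathbf N,\mathbf N):\mathbf N\in T_3'\},\qquad \{(\mathsf A^{-1}\mathbf N,-\mathsf B^{-1}\mathbf N):\mathbf N\in T\}$$

are orthogonal for this form. The form is positive definite on the first and, by (18), nonnegative on the second. Their sum is thus direct, and the form is nonnegative on it. Hence

$$(D-\dim T_3)+D\le\dim T_1+\dim T_2 .$$

The codimensions of $T_1,T_2,T_3$ therefore sum to at most $D$. By (20), they sum to exactly $D$, and the three spaces are transverse.

After complexification, $T$ is the tangent space at $E$ of the Grassmannian of $n$-planes in $\mathbb C^k$. The spaces $T_1,T_2,T_3$ are the tangent spaces of the Schubert cells through $E$ for the flags generated by the ordered bases

$$(\boldsymbol\xi_k,\dots,\boldsymbol\xi_1),\qquad(\boldsymbol\zeta_k,\dots,\boldsymbol\zeta_1),\qquad(\mathbf f_1,\dots,\mathbf f_k).$$

The closures of the first two cells have the Schubert classes of $\lambda(I)$ and $\lambda(J)$. The closure of the third has the class dual to that of $\lambda(K)$. For generic flags, three such varieties meet in $c_{\lambda(I)\lambda(J)}^{\lambda(K)}$ points [19, Sec. 4]. By the implicit function theorem, the transverse intersection at $E$ persists under every small perturbation of the flags. This coefficient is therefore positive, and $(I,J,K)$ is a Horn triple.

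*Step 4: exchange and integration.* Let $i\in I\setminus J$ and $j\in J\setminus I$ be paired as in Lemma 2(b), and exchange only this pair. Apply Lemma 2(a) to $\mathbf C_1^{1/2}$, $\mathbf C_2^{1/2}$, and the new triple. Dividing by (19) gives

$$u_i/v_i\le u_j/v_j .$$

On the other hand, (14) implies

$$p\log(u_l/v_l)=(2\theta-1)\,p\log t_l+2\theta(1-\theta)\,d_l\qquad(l\le k).$$

Since $d_i>0>d_j$, it follows that $(2\theta-1)(\log t_i-\log t_j)<0$. As $h$ is strictly increasing, $(2\theta-1)(m_i-m_j)<0$. Summing over the pairs yields

$$(2\theta-1)\sum_{l=1}^k\big(\mathbf 1_{\{a_l>s\}}-\mathbf 1_{\{b_l>s\}}\big)m_l\le0,$$

with strict inequality whenever $I\ne J$. The sum is zero when $n\in\{0,k\}$.

If $\mathbf d\ne0$, then $I\ne J$ on an interval of levels $s$. Integration over $s$ gives $(2\theta-1)\langle\mathbf d,\mathbf m\rangle<0$. However, $\|\mathbf a\|=\|\mathbf b\|$, so

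$$(2\theta-1)\langle\mathbf d,\mathbf m\rangle=\tfrac12(2\theta-1)^2\|\mathbf d\|^2\ge0 .$$

This contradiction proves $\mathbf a=\mathbf b$, and the slice is balanced by Lemma 1.

Finally, a pair that locally minimizes its own frozen problem satisfies (7) and admits no curve (12). It is therefore balanced, and Theorem 2 applies. ∎

### B. Proof of Theorem 3(ii)

For $p+q<1$, the positive function $h$ tends to zero at both $0$ and $\infty$. Choose $t_1>t_2>0$ with $h(t_1)=h(t_2)$. Take $n_3=1$ and the $r\times r$ matrices

$$\mathbf U=\operatorname{diag}(t_1^\theta,t_2^\theta,0,\dots,0),\qquad \mathbf V=\operatorname{diag}(t_2^{1-\theta},t_1^{1-\theta},0,\dots,0).$$

This pair is unbalanced, and its first two weights are $w_1=w(t_1)$ and $w_2=w(t_2)$. Define

$$\psi(\mathbf X)=\frac2p\sqrt{w_1w_2}\,\big(\sigma_1(\mathbf X)\sigma_2(\mathbf X)\big)^{p/2}.$$

For any pair $(\mathbf U',\mathbf V')$ with singular values $u_j',v_j'$, the weighted arithmetic–geometric mean inequality gives

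$$\Phi(\mathbf U',\mathbf V')\ge\frac2p\sqrt{w_1w_2}\,(u_1'u_2'v_1'v_2')^{p/2}\ge\psi(\mathbf U'\mathbf V').$$

The last step uses the submultiplicativity of $\sigma_1\sigma_2$. At $(\mathbf U,\mathbf V)$, all three quantities equal $2h(t_1)/p$.

Let $\mathbf Y=\mathbf U\mathbf V$ be fully observed. Since $\psi$ is nonnegative and Lipschitz near $\mathbf Y$, there is $C$ such that $\psi(\mathbf X)\ge\psi(\mathbf Y)-C\|\mathbf X-\mathbf Y\|_1$ for all $\mathbf X$. For $\lambda_2\ge C\lambda_1$, the pair $(\mathbf U,\mathbf V)$ therefore minimizes (6) globally. ∎

## References

[1] B. Wang, F. Zhang, W. Wang, and J. Wang, "Robust low-rank tensor completion via factorized weighted tensor Schatten-$p$ norm minimization," arXiv:2609.14307, 2026.

[2] C. Xu, Z. Lin, and H. Zha, "A unified convex surrogate for the Schatten-$p$ norm," in *Proc. AAAI Conf. Artif. Intell.*, 2017, pp. 926–932.

[3] L. Chen, X. Jiang, X. Liu, and M. Haardt, "Reweighted low-rank factorization with deep prior for image restoration," *IEEE Trans. Signal Process.*, vol. 70, pp. 3514–3529, 2022.

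[4] J. P. Iglesias, C. Olsson, and M. Valtonen Örnhag, "Accurate optimization of weighted nuclear norm for non-rigid structure from motion," in *Proc. Eur. Conf. Comput. Vis.*, 2020, pp. 21–37.

[5] Z. Qin and L. Zhang, "Reweighted quasi norm regularized low-rank factorization for matrix robust PCA," arXiv:2403.18400, 2024.

[6] K. Mohan and M. Fazel, "Iterative reweighted algorithms for matrix rank minimization," *J. Mach. Learn. Res.*, vol. 13, pp. 3441–3473, 2012.

[7] C. Lu, J. Tang, S. Yan, and Z. Lin, "Nonconvex nonsmooth low-rank minimization via iteratively reweighted nuclear norm," *IEEE Trans. Image Process.*, vol. 25, no. 2, pp. 829–839, 2016.

[8] Q. Li, Z. Zhu, and G. Tang, "The non-convex geometry of low-rank matrix optimization," arXiv:1611.03060, 2016.

[9] T. Tao, S. Pan, and S. Bi, "Error bound of critical points and KL property of exponent 1/2 for squared F-norm regularized factorization," arXiv:1911.04293, 2019.

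[10] P. Chen, R. Jiang, and P. Wang, "A complete loss landscape analysis of regularized deep matrix factorization," arXiv:2506.20344, 2025.

[11] A. D. McRae, "Low-rank matrix recovery landscapes beyond RIP with application to rank-one measurements," arXiv:2609.06146, 2026.

[12] Y. Chen, D. Sun, and L. Zhang, "Error bound and convergence guaranteed inexact PALM algorithm for low-rank matrix optimization with factorized Schatten-$q$ quasi-norm regularization," arXiv:2606.29973, 2026.

[13] K. Fan, O. Taussky, and J. Todd, "Discrete analogs of inequalities of Wirtinger," *Monatsh. Math.*, vol. 59, pp. 73–90, 1955.

[14] P. Belkale, "Geometric proofs of Horn and saturation conjectures," *J. Algebraic Geom.*, vol. 15, pp. 133–173, 2006.

[15] G. Dobrovolska and P. Pylyavskyy, "On products of $\mathfrak{sl}_n$ characters and support containment," *J. Algebra*, vol. 316, pp. 706–714, 2007. Lemma numbering follows arXiv:math/0608134.

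[16] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*. Berlin, Germany: Springer, 1998.

[17] A. S. Lewis and H. S. Sendov, "Nonsmooth analysis of singular values. Part I: Theory," *Set-Valued Anal.*, vol. 13, pp. 213–241, 2005.

[18] L. Chen, X. Jiang, X. Liu, and Z. Zhou, "Logarithmic norm regularized low-rank factorization for matrix and tensor completion," *IEEE Trans. Image Process.*, vol. 30, pp. 3434–3449, 2021.

[19] W. Fulton, "Eigenvalues, invariant factors, highest weights, and Schubert calculus," *Bull. Amer. Math. Soc.*, vol. 37, pp. 209–249, 2000.

[20] R. Bhatia, *Matrix Analysis*. New York, NY, USA: Springer, 1997.
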